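# The Minimum Distance Between Two Preprocessed Convex Hulls in Three Dimensions: Logarithmic Time with Linear Storage

Claude

*Autonomous unpublished manuscript*

***Abstract*— Consider the convex hulls of $m$ and $n$ points in three dimensions. We show that each hull can be preprocessed into a structure of linear size, with no knowledge of the other, so that an exact closest pair under any rigid motions is found in $O(\log m+\log n)$ worst-case time on a real RAM. This is optimal. It improves the $O(\log m\cdot\log n)$ bound obtained by Dobkin and Kirkpatrick in 1990; an additive bound was known for deciding intersection. The algorithm also profits from a warm start. For solid hulls, its time is logarithmic in the sizes of the smallest graph balls, centered at two given vertices, that contain the closest faces and their neighboring vertices. In every fixed dimension, the $O(\log m+\log n)$ bound holds with polynomial storage.**

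## I. INTRODUCTION

A motion planner or a simulator asks for the distance between the same convex bodies many times, each time in new positions. Let $U$ and $V$ be the convex hulls of $m$ and $n$ points in $\Re^l$. Each request is an instance of the nearest point problem

$$\min\{\,\|f(u)-f'(v)\| \;:\; u\in U,\ v\in V\,\}, \qquad \text{(NPP)}$$

where the rigid motions $f$ and $f'$ place the two bodies.

Kaown and Liu [16] solve NPP by the algorithm ALT-MDM, which improves a point of $U$ and a point of $V$ in turn. Keeping the hulls apart replaces a product by a sum: the Minkowski difference is generated by $mn$ points, whereas a pass over the two hulls visits $m+n$. Their algorithm converges in the limit, and they give no bound on the number of iterations.

The same contrast appears when an exact answer is required and the hulls may be prepared in advance. Each hull must then be preprocessed by itself, since its partners and positions are not yet known. For $l=3$, Dobkin and Kirkpatrick [8] solve NPP in $O(\log m\cdot\log n)$ time with linear storage. Barba and Langerman [2] replaced the product by a sum for deciding whether the hulls intersect. To our knowledge, the product has remained the best bound for the distance.

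We obtain the sum for the distance, together with a stronger adaptive bound. Let $U^*$ and $V^*$ be the *closest faces*, in which the hulls touch the widest slab that separates them. If the hulls meet, put $U^*=U$ and $V^*=V$. A *ball* is the set of vertices within a given number of edges of a given vertex. A query may supply starting vertices $x_0$ of $U$ and $y_0$ of $V$, for example from the previous answer. Let $\kappa_U$ be the size of the smallest ball around $x_0$ that contains the vertices of $U^*$ and all their neighbors. Define $\kappa_V$ likewise. The results, all for the real RAM, are as follows.

1) For $l=3$, each hull is stored in linear space after $O(m\log m)$, respectively $O(n\log n)$, expected preprocessing time. NPP is then solved exactly and deterministically in $O(\log m+\log n)$ time. If both hulls have interior points, the time is
$$O(\log\kappa_U+\log\kappa_V)$$
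(Theorem 3). No general position is assumed.

2) Among algorithms that use arithmetic and sign tests, the first bound is optimal for every pair of solid hulls with $m$ and $n$ vertices. The second is optimal for hulls of bounded vertex degree (Theorem 4).

3) For every fixed $l$, time $O(\log m+\log n)$ is attained with polynomial storage (Theorem 1).

The main idea is a rule that decides which hull to work on next. Each hull is enclosed between a small inner polytope and a small outer polytope. We compare the distance from inner $U$ to outer $V$ with the distance from outer $U$ to inner $V$. Either the comparison gives the solution, or one hull can discard half of its candidate features for good. Neither search is ever restarted, so the two costs add.

Section II reviews earlier methods and the tools we need. Section III presents the algorithm in fixed dimension. Section IV brings the storage close to linear for $l=3$. Section V proves the main theorem and the lower bound, and Section VI concludes.

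## II. SOME EXISTING WORK

Throughout, $l$ is fixed and logarithms have base 2. A *polytope* is bounded and has the origin in its interior. We write $|A|$ for the number of vertices of a polytope $A$, and

$$A^\circ=\{\,c:\langle c,x\rangle\le 1 \text{ for all } x\in A\,\}$$

for its polar. For $l=3$ we have $|A^\circ|=O(|A|)$.

### A. Iterative and Walking Methods

The MDM algorithm [20] moves weight between two generating points at each step, and ALT-MDM [16] applies such steps to the two hulls alternately. Its stopping test rests on the fact that a pair is optimal if neither point can be improved while the other is held fixed [16, Theorem 1]. Our algorithms stop for the same reason.

Lin and Canny [18], and Cameron [6] in his version of the GJK algorithm [12], start from the previous answer and walk over the surfaces. This is fast when the closest features move little, but the whole walk must be paid for. Guibas, Hsu, and Zhang [13] combine walking with a hierarchy. They analyze their method for polygons and test it experimentally in three dimensions.

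### B. Hierarchical Methods

In the plane, Edelsbrunner [10] finds the distance in $O(\log m+\log n)$ time. In three dimensions, Dobkin and Kirkpatrick [8] use nested inner approximations. Once a problem is solved for an inner approximation, a better point can lie only in the cap beyond a supporting plane. Lemmas 1 and 6 below are forms of this observation. Examining a cap requires a new search of the other hull, which causes the product of logarithms.

Barba and Langerman [2] test an inner approximation of one body against an outer approximation of the other, and relate the two by polarity. We borrow both devices. Their algorithm maintains a separating plane or a common point, and does not compute the distance. Arya, da Fonseca, and Mount [1] treat approximate intersection queries in fixed dimension.

Several other ideas have known sources. Trees of samples and conflict sets are due to Clarkson [7]. Nets, and small families of sets that contain all surviving candidates, are used in protocols for convex set disjointness [15], [5]. The comparison in Lemma 2 is related to the cuts of projective splitting [9] and to elimination in saddlepoint search [3]. Two rounds of planar separators were used to obtain small geometric indexes in [4].

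### C. Standard Tools

**(T1) Nets.** Let $M$ be a finite multiset in $\Re^l$ and let $r\ge2$. Some $O(r\log r)$ elements of $M$ meet every open halfspace that contains more than $|M|/r$ elements. A random sample of this size works with probability at least $1/2$ [14]. Such a set can also be found deterministically in time polynomial in $|M|$ and $r$ [19].

**(T2) Point location.** Let $l=3$. In $O(|A|\log|A|)$ time and $O(|A|)$ space, one can triangulate the boundary of $A^\circ$ on its vertices and support two queries in $O(\log|A|)$ time:

- given $c\in A^\circ$, find the vertex set $T$ of a triangle with $c\in\operatorname{conv}(T\cup\{0\})$;
- given any $c$, find a vertex of $A$ that maximizes $\langle c,\cdot\rangle$.

Both ask for the triangle hit by the ray through $c$. This is planar point location [17] after central projection onto the faces of a cube.

**(T3) Divisions** [11]. Given a planar graph with $N$ vertices and a parameter $t\ge1$, one can cover its vertices in $O(N\log N)$ time by at most $1+O(N/t)$ *parts* of $O(t)$ vertices each. The two ends of every edge lie in a common part. The vertices that lie in several parts number $O(N/\sqrt t)$, counted with multiplicity.

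## III. THE NEW ALGORITHM FOR NPP AND ITS TERMINATION

We let a query be any convex quadratic function $\phi(u,v)$, to be minimized over $U\times V$. For NPP, take $\phi=\|f(u)-f'(v)\|^2$. Affine maps can be absorbed in $\phi$, and a flat hull is an affine image of a solid hull with at most $l$ more points. We may therefore assume that $U$ and $V$ are polytopes in the sense of Section II.

We first assume that $\phi$ is strictly convex. Lemma 4 will remove this assumption. For polytopes $A$ and $B$, let $\operatorname{sol}(A,B)$ be the unique minimizer of $\phi$ on $A\times B$.

Let $(p,q)=\operatorname{sol}(A,B)$ and $\gamma=\nabla_u\phi(p,q)$. The point $p$ minimizes $\langle\gamma,\cdot\rangle$ on $A$, so $\langle\gamma,p\rangle<0$ unless $\gamma=0$. Define the *normal at $p$* by $c=\gamma/\langle\gamma,p\rangle$, with $c=0$ if $\gamma=0$. For every $x\in\Re^l$,

$$\langle c,x\rangle\le1\iff\langle\gamma,x-p\rangle\ge0. \qquad (1)$$

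Thus $c\in A^\circ$, and either $c=0$ or $\langle c,p\rangle=1$. The normal at $q$ is defined in the same way. All definitions and statements below also apply with the two sides exchanged.

**Lemma 1:** Let $(p,q)=\operatorname{sol}(A,B)$, with normal $c$ at $p$. If $\langle c,x\rangle\le1$ and $y\in B$, then $\phi(x,y)\ge\phi(p,q)$. Equality holds only for $(x,y)=(p,q)$.

*Proof:* By (1), $\langle\nabla_u\phi(p,q),x-p\rangle\ge0$. By optimality, $\langle\nabla_v\phi(p,q),y-q\rangle\ge0$. Now use strict convexity. ■

Fix $A$ and $B$. Write $(u^*,v^*)=\operatorname{sol}(A,B)$, and let $c^*$ be the normal at $u^*$. A *bracket* for $A$ is a pair of polytopes $(I,J)$ with $I\subseteq A$ and $J\subseteq A^\circ$, so that

$$I\subseteq A\subseteq J^\circ .$$

A *cut* for this bracket is a pair $(c,a)\in I^\circ\times J^\circ$ such that

$$\langle c,u^*\rangle>1\quad\text{or}\quad\langle a,c^*\rangle>1. \qquad (2)$$

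Geometrically, either $u^*$ lies in a cap that misses the inner polytope, or the optimal supporting plane has the point $a$ of the outer polytope strictly on its outer side.

**Lemma 2:** Let $(I,J)$ and $(I',J')$ be brackets for $A$ and $B$, and let

$$(p,b)=\operatorname{sol}(I,(J')^\circ),\qquad (a,q)=\operatorname{sol}(J^\circ,I').$$

If the two pairs are equal, they equal $\operatorname{sol}(A,B)$. If they differ and $\phi(p,b)\ge\phi(a,q)$, then $(c,a)$ is a cut for $(I,J)$, where $c$ is the normal at $p$. In the remaining case, $(c',b)$ is a cut for $(I',J')$, where $c'$ is the normal at $q$.

*Proof:* If the pairs are equal, they lie in $I\times I'\subseteq A\times B$. The first-order condition in $u$ holds on $J^\circ\supseteq A$, and the one in $v$ holds on $(J')^\circ\supseteq B$. The pair is therefore optimal.

In the second case, $(c,a)\in I^\circ\times J^\circ$. Suppose that (2) fails. Apply Lemma 1 to the problem $(I,(J')^\circ)$ and the point $(u^*,v^*)$. Apply it also to the problem $(A,B)$ and the point $(a,q)$. This gives

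$$\phi(p,b)\le\phi(u^*,v^*)\le\phi(a,q)\le\phi(p,b).$$

Equality holds throughout, so $(p,b)=(u^*,v^*)=(a,q)$, a contradiction. The last case is symmetric. ■

We call an application of Lemma 2 a *comparison*. We next turn cuts into progress.

A *feature* of $A$ is a pair $(\sigma,\tau)$, where $\sigma$ is a set of at most $l$ vertices of $A$ and $\tau$ is a set of at most $l$ vertices of $A^\circ$. It *covers* $(u,c)$ if

$$u\in\operatorname{conv}(\sigma\cup\{0\})\quad\text{and}\quad c\in\operatorname{conv}(\tau\cup\{0\}).$$

We need a list of features that covers all $(u,c)\in A\times A^\circ$ with $c=0$ or $\langle c,u\rangle=1$. By Carathéodory's theorem applied to facets, the list of all features will do. Its length is polynomial in $|A|$.

For $l=3$ we use a shorter list. For each nonempty proper face $F$ of $A$, triangulate $F$ and its conjugate face

$$\{c\in A^\circ:\langle c,x\rangle=1\text{ for all }x\in F\}$$

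on their vertices, and list all pairs of maximal simplices. Either both faces are edges or one is a vertex, so the total length is $O(|A|)$. A pair with $\langle c,u\rangle=1$ is covered by a feature of the face exposed by $c$. A pair $(u,0)$ is covered by a feature of a facet.

For the analysis, fix a listed feature that covers $(u^*,c^*)$ and call it the *target*. For a set $S$ of features, put

$$S_1(c)=\{(\sigma,\tau)\in S:\langle c,x\rangle>1\text{ for some }x\in\sigma\},$$
$$S_2(a)=\{(\sigma,\tau)\in S:\langle a,y\rangle>1\text{ for some }y\in\tau\}.$$

For a finite set $T$, let $S_i(T)=\bigcup_{z\in T}S_i(z)$. Suppose that $(c,a)$ is a cut, with $c\in\operatorname{conv}(T\cup\{0\})$ and $a\in\operatorname{conv}(T'\cup\{0\})$. By (2) and bilinearity,

$$\text{target}\in S\ \Longrightarrow\ \text{target}\in S_1(c)\cup S_2(a)\subseteq S_1(T)\cup S_2(T'). \qquad (3)$$

For each polytope $A$, fix a *base* $E_A$. This is the vertex set of a small simplex that lies in the interior of $A$ and has the origin in its own interior.

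**Lemma 3:** For every set $S$ of features and every $r\ge2$, there is a bracket with $|I|,|J|=O(r\log r)$ such that $|S_1(c)|\le|S|/r$ and $|S_2(a)|\le |S|/r$ for all $c\in I^\circ$ and $a\in J^\circ$.

*Proof:* The sets $\sigma$ occurring in $S$ form a multiset of at most $l|S|$ points. Apply (T1) with parameter $lr$, and let $I$ be the hull of the net and $E_A$. For $c\in I^\circ$, the set $\{x:\langle c,x\rangle>1\}$ misses the net. It therefore contains at most $|S|/r$ elements of the multiset. Construct $J$ from the sets $\tau$ in the same way. ■

Preprocessing builds the *full tree* of $A$. Each node has a set $S$ of features, and the root has the whole list. A node with $S=\emptyset$ is a leaf. Every other node stores the bracket of Lemma 3 with $r=4l$. It has one child for each pair $(T,T')$, where $T$ and $T'$ are sets of at most $l$ vertices of $I^\circ$ and $J^\circ$, respectively. The child's set is $S_1(T)\cup S_2(T')$, of size at most $|S|/2$.

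The tree has bounded degree and height $O(\log|A|)$, so its size and construction time are polynomial. A cut *selects* a child in constant time, by finding $T$ and $T'$ as in (3).

**Algorithm ALT-CUT for Solving NPP**

0) Let $\nu$ and $\mu$ be the roots of the full trees of $U$ and $V$.
1) Compare the brackets stored at $\nu$ and $\mu$. If the two pairs of Lemma 2 are equal, output that pair and stop.
2) If the comparison gives a cut for $U$, replace $\nu$ by the selected child.
3) If it gives a cut for $V$, replace $\mu$ by the selected child.
4) Return to Step 1).

A problem on two polytopes of constant size is solved by trying all pairs of faces, with one linear system for each pair. An iteration therefore takes constant time.

Call a query procedure *bounded* if every number that it tests or outputs is obtained by $O(1)$ arithmetic operations from the coefficients of $\phi$ and from numbers computed from the hulls alone. ALT-CUT is bounded, and so are all later procedures for computing $\operatorname{sol}$. Indeed, every pair they handle solves a problem of constant size. Such a pair is either output or used in sign tests that select what to examine next.

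**Lemma 4:** A bounded procedure for strictly convex quadratics gives a procedure that finds a minimizer of any convex quadratic. The time increases by a constant factor.

*Proof:* Run the procedure on $\phi+\varepsilon(\|u\|^2+\|v\|^2)$, with $\varepsilon$ a symbol. Every tested number is a rational function of $\varepsilon$ of bounded degree. Its sign for small $\varepsilon>0$ is read from the lowest nonzero coefficients. The run is finite, so it agrees with the actual run for all sufficiently small real $\varepsilon>0$. The output is a rational function of $\varepsilon$ with values in a compact feasible set. Its limit at $0$ is computed in constant time and minimizes $\phi$ by continuity. ■

**Theorem 1:** For fixed $l$, the hulls $U$ and $V$ can be preprocessed separately, in polynomial time and space, so that any convex quadratic is minimized over $U\times V$ in $O(\log m+\log n)$ time.

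*Proof:* Assume that $\phi$ is strictly convex and run ALT-CUT. By (3), the sets at $\nu$ and $\mu$ always contain their targets, so neither node is ever a leaf. Every iteration that does not stop moves one node down a level. The number of iterations is thus at most the sum of the two heights. The output is optimal by Lemma 2. Lemma 4 gives the general case. ■

## IV. NEARLY LINEAR STORAGE IN THREE DIMENSIONS

From now on $l=3$. The usual way to save space is to split a polytope into a coarse core and small pieces, and to recurse. By itself, this makes every level on one side meet every level on the other, and the query time exceeds $O(\log m+\log n)$. We will avoid the extra cost by using comparisons between brackets of varying size.

### A. Splitting a Polytope

For a polytope $A$, let $\operatorname{Cap}(c)$ be the set of its vertices $x$ with $\langle c,x\rangle>1$.

**Lemma 5:** $\operatorname{Cap}(c)$ is connected in the edge graph of $A$. Every $z\in A$ with $\langle c,z\rangle>1$ is a convex combination of vertices of $\operatorname{Cap}(c)$ and their neighbors.

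*Proof:* Assume that the cap is nonempty. A vertex that does not maximize $\langle c,\cdot\rangle$ has a neighbor with a larger value, and the graph of the maximizing face is connected. This proves the first claim. A vertex of $A\cap\{\langle c,\cdot\rangle\ge1\}$ is of one of three kinds: a vertex of the cap, a vertex of $A$ with value 1, or a point on an edge that leaves the cap. A vertex of the second kind has a neighbor in the cap. The second claim follows. ■

For a set $W$ of vertices of $A$, let $[W]=\operatorname{conv}(W\cup E_A)$. Let $\partial W$ be the set of vertices of $W$ that have a neighbor outside $W$ in the graph of $A$.

To *split $W$ with parameter $t$*, apply (T3) to the graph induced on $W$. Call the parts $W_i$, and call

$$K=\Big[\,\bigcup_i\partial W_i\Big]$$

the *core*. A vertex of $\partial W_i$ lies in $\partial W$ or in several parts. Hence

$$\sum_i|W_i|\le|W|+O(|W|/\sqrt t),\qquad \sum_i|\partial W_i|\le|\partial W|+O(|W|/\sqrt t). \qquad (4)$$

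**Lemma 6:** (a) If $c\in K^\circ$ and $\operatorname{Cap}(c)$ meets $W_i$, then $W_i$ contains $\operatorname{Cap}(c)$ and all its neighbors.

(b) Let $c$ be the normal at the first point of $\operatorname{sol}(K,B)$, and suppose that $\operatorname{sol}([W],B)\ne\operatorname{sol}(K,B)$. Then $\operatorname{Cap}(c)$ meets $W$. Moreover, $\operatorname{sol}([W],B)=\operatorname{sol}([W'],B)$ for every $W'\subseteq W$ that contains $\operatorname{Cap}(c)$ and its neighbors.

*Proof:* (a) The cap is connected and misses $\partial W_i\subseteq K$. It therefore lies in $W_i\setminus\partial W_i$.

(b) Let $(u,v)=\operatorname{sol}([W],B)$. Since $K\subseteq[W]$, Lemma 1 gives $\langle c,u\rangle>1$. The base lies in $K$, so some vertex of $W$ is in the cap. By Lemma 5, $u\in[W']\subseteq[W]$. ■

When $W$ is the whole vertex set, Lemma 6 gives a simple *splitting step*. Compute $\operatorname{sol}(K,B)$ and its normal $c$. Use (T2) to find a vertex of $A$ that maximizes $\langle c,\cdot\rangle$, and take a part $W_i$ containing it. Then $\operatorname{sol}(A,B)$ is the better of $\operatorname{sol}(K,B)$ and $\operatorname{sol}([W_i],B)$.

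**Lemma 7:** Fix $\delta>0$ and let $N=|A|$. In $O(N\log N)$ time and $O(N)$ space, one can construct polytopes, called *atoms*, with $O(N^\delta)$ vertices each and $O(N)$ vertices in total. For every $B$, the pair $\operatorname{sol}(A,B)$ is obtained by solving $O(1)$ problems $\operatorname{sol}(A',B)$ on atoms $A'$, with $O(\log N)$ additional time.

*Proof:* Split the whole vertex set with $t=N^{2/3}$. By (4), the core and the polytopes $[W_i]$ have $O(N^{2/3})$ vertices each and $O(N)$ in total. The splitting step reduces a query to two queries on these polytopes. Treat each of them as a polytope in its own right, and repeat a constant number of times. ■

The *basic structure* of $A$ consists of the data of Lemma 7 and a full tree for each atom. If a full tree costs $O(|A'|^e)$, the trees together cost $O(N^{1+\delta e})$. We choose $\delta$ so that the size and construction time are $O(N^{5/4})$. Apply Lemma 7 on both sides and then Theorem 1. It follows that two basic structures give $\operatorname{sol}(A,B)$ in $O(\log|A|+\log|B|)$ time.

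### B. Comparisons with Large Brackets

Basic structures allow a comparison in time logarithmic in the sizes of the two brackets. We use this in two further trees. The first is large, but can offer a bracket of any desired size. The second is small, and dictates the size.

*The extended tree.* Start with the full tree of $A$, and let $H$ be its height. For each non-leaf node $\nu$ and each $1\le j\le H$, consider the non-leaf descendants of $\nu$ at distance less than $j$, including $\nu$. Let $I_{\nu,j}$ be the hull of their polytopes $I$, and let $J_{\nu,j}$ be the hull of their polytopes $J$. This is a bracket with $2^{O(j)}$ vertices. Store basic structures for $I_{\nu,j}$ and $J_{\nu,j}^\circ$. The total size and construction time remain polynomial.

A cut for $(I_{\nu,j},J_{\nu,j})$ is a cut for each bracket from which it was formed. By (3), this one cut lets us descend $j$ levels in $O(j)$ time while keeping the target. No leaf is reached during the descent. In particular, no cut exists when $j=H$.

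*The thin tree.* The root has the list of $N=O(|B|)$ features of $B$. A node with $|S|\le16$ is a leaf. Its bracket is spanned by the bases and by all vertices that occur in $S$. Every other node takes the bracket of Lemma 3 with $r=3|S|^{3/4}$, and has the following children:

- one with the set $S_1(T)$ for each boundary triangle $T$ of $I^\circ$;
- one with the set $S_2(T')$ for each boundary triangle $T'$ of $J^\circ$.

Each node stores (T2) for $I$ and $J$, and basic structures for $I$ and $J^\circ$. A cut at a non-leaf node selects *two* children, one of each kind, in $O(\log|S|)$ time. Each child has at most $|S|^{1/4}$ features. Thus a node at depth $i$ has at most $N^{4^{-i}}$ features, and the depth is at most $\log_4\log N$.

**Lemma 8:** The thin tree has size $N\,2^{O((\log\log N)^2)}$. It can be built within the same bound in expected time, or deterministically in polynomial time.

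*Proof:* A non-leaf node has a bracket with $O(|S|^{3/4}\log|S|)$ vertices. Its basic structures take $O(|S|)$ space and time, since $\frac34\cdot\frac54<1$. The sum of $|S'|+1$ over the sets $S'$ of its children is $O(|S|\log|S|)$. The total size therefore grows by a factor $O(\log N)$ on each of $O(\log\log N)$ levels. The deterministic construction follows from (T1).

For the randomized construction, sample the net for $I$. For each element $x$ of the multiset in Lemma 3, list the vertices $c$ of $I^\circ$ with $\langle c,x\rangle>1$. By Lemma 5, this takes one extreme-vertex query and a graph search. Resample as soon as some vertex has been listed more than $|S|/r$ times. The searches in one trial cost $O(|I|(1+|S|/r))$, so a trial takes $O(|S|\log|S|)$ time. It succeeds with probability at least $1/2$, and then gives children of the required size. Treat $J$ likewise. ■

**Lemma 9:** Given the extended tree of $A$ and the thin tree of $B$, one can compute $\operatorname{sol}(A,B)$ in $O(\log|A|+\log|B|)$ time.

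*Proof:* Keep a node $\nu$ of the first tree and a stack of nodes of the second, starting with the two roots. Let $\mu$ be on top of the stack, with feature set $S_\mu$. Put

$$w(\mu)=\lceil\log(|S_\mu|+2)\rceil,\qquad j=\min\{H,w(\mu)\}.$$

Compare $(I_{\nu,j},J_{\nu,j})$ with the bracket of $\mu$. Using the basic structures, this takes $O(w(\mu))$ time. There are three outcomes.

1) The two pairs agree. Output the pair, which is optimal by Lemma 2.
2) There is a cut for $A$. Move $\nu$ down $j$ levels.
3) There is a cut for $B$. Pop $\mu$ and, unless it is a leaf, push its two selected children.

The set at $\nu$ always contains the target of $A$. Some node on the stack always contains the target of $B$. When a non-leaf is popped, this follows from (3). When a leaf is popped, its bracket gives $S_1(c)=S_2(a)=\emptyset$, so by (3) it did not contain the target. Hence the stack never empties.

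In outcome 2) we have $j<H$, so $j=w(\mu)$. The cost is then proportional to the number of levels descended. These outcomes cost $O(H)$ in total.

Charge outcome 3) to the popped node. At most $2^i$ nodes of depth $i$ are ever pushed. These outcomes therefore cost

$$\sum_{0\le i\le\log_4\log N}2^i\cdot O(1+4^{-i}\log N)=O(\log N).$$

Outcome 1) must therefore occur, and it costs a further $O(\log N)$. ■

### C. The Same Structure on Both Sides

Write $g(N)=2^{C(\log\log N)^2}$ for $N\ge4$, where $C$ is a sufficiently large constant.

**Theorem 2:** A polytope in $\Re^3$ with $N$ vertices has a *compact structure* of size $O(Ng(N))$. It can be built in $O(Ng(N))$ expected time, or deterministically in polynomial time. Two compact structures give $\operatorname{sol}(A,B)$ in $O(\log|A|+\log|B|)$ time.

*Proof:* Store $A$, its structure (T2), and its thin tree. If $N$ is below a suitable constant, store nothing else. Otherwise split the whole vertex set with $t=N^{1/2}$. The core $K$ has $O(N^{3/4})$ vertices. Apply Lemma 7 to $K$ and give each atom an extended tree. For small enough $\delta$, these trees cost $O(|K|^{5/4})=O(N)$. Finally, give each $[W_i]$ a compact structure recursively. Each has at most $N^{2/3}$ vertices.

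There are $O(\log\log N)$ levels of recursion, and the total number of vertices grows by at most a constant factor per level. Together with Lemma 8, this proves the storage and construction bounds.

For a query, suppose that $|A|\ge|B|$, the other case being symmetric. If $|A|$ is below the constant, solve the problem directly. Otherwise compute $\operatorname{sol}(K,B)$ by Lemmas 7 and 9, using the atoms of $K$ and the thin tree of $B$. This takes $O(\log|A|)$ time. The splitting step leaves a single recursive problem $\operatorname{sol}([W_i],B)$.

Charge each step to the polytope that it splits. The logarithm of that polytope's size falls to at most $2/3$ of its value. The charges on each side are thus bounded by a geometric series. ■

## V. LINEAR STORAGE AND WARM STARTS

We now store the edge graph of each hull once, and attach small indexes to neighborhoods at every scale. The next lemma lets us discard the vertex lists of these neighborhoods after preprocessing.

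**Lemma 10:** Split a nonempty set $W$ with parameter $t$, and let $K$ be the core. In $O(|W|\log(|W|+1))$ time, one can build an index of size $O(|K|)$ that supports either of the following operations, given $\operatorname{sol}(K,B)$.

(a) In $O(\log|K|)$ time, name at most three parts such that $\operatorname{sol}([W],B)$ is the best of $\operatorname{sol}(K,B)$ and the pairs $\operatorname{sol}([W_i],B)$ for those parts.

(b) In $O(\log|K|+t)$ time, using the graph of $A$, list a set $W'\subseteq W$ of $O(t)$ vertices such that $\operatorname{sol}([W],B)$ is the better of $\operatorname{sol}(K,B)$ and $\operatorname{sol}([W'],B)$.

*Proof:* Store (T2) for $K$. For each vertex $z$ of $K^\circ$ whose cap meets $W$, record one vertex of $\operatorname{Cap}(z)\cap W$ and the name of a part containing it. These are found with a temporary structure (T2) for $[W]$. By Lemma 6(a), the recorded part contains $\operatorname{Cap}(z)$ and its neighbors.

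Let $c$ be the normal at the first point of $\operatorname{sol}(K,B)$. Find a triangle $T$ with $c\in\operatorname{conv}(T\cup\{0\})$. For (a), return the parts recorded for $z\in T$. For (b), search the graph from the recorded vertices, and return their caps together with all neighbors. Each search stays within one part, so it takes $O(t)$ time by planarity.

There is nothing to prove if $\operatorname{sol}([W],B)=\operatorname{sol}(K,B)$. Otherwise Lemma 6 shows that $\operatorname{Cap}(c)$ is a nonempty subset of $W$. Each of its vertices lies in $\operatorname{Cap}(z)$ for some $z\in T$, and that $z$ has a record. Hence $W'$ contains $\operatorname{Cap}(c)$ and its neighbors. By Lemma 6(a), so does one of the named parts. Now apply Lemma 6(b). ■

Put $s_j=2^{2^j}$ for $j\ge1$.

**Lemma 11:** The polytope $U$ can be preprocessed in $O(m\log m)$ expected time and $O(m)$ space so that each vertex $x_0$ determines vertex sets $W_j(x_0)$, $j\ge1$, with the following properties.

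(a) $W_j(x_0)$ contains every ball around $x_0$ that has at most $s_j$ vertices.

(b) In $O(2^j)$ time, one can test whether $\partial W_j(x_0)$ is empty and minimize a linear function on $[\partial W_j(x_0)]$.

(c) If $V$ is preprocessed in the same way and $y_0$ is a vertex of $V$, then $\operatorname{sol}([W_j(x_0)],[W_j(y_0)])$ can be computed in $O(2^j)$ time.

*Proof:* Compute the hull in $O(m\log m)$ time. We may then take $m=|U|$.

*Regions.* Let $k\ge1$ be least with $s_k^4\ge m$. At level $k$ there is one region, the whole vertex set. For $j=k-1,\dots,1$, obtain the regions of level $j$ by applying (T3), with $t=s_j^4$, to each region of level $j+1$. The series $\sum_j s_j^{-2}$ converges, and each of its tails is bounded by a constant times its first term. By (4), the regions $R$ of level $j$ therefore satisfy

$$\sum_R|R|=O(m),\qquad\sum_R|\partial R|=O(m/s_j^2).$$

Their number is $O(1+m/s_j^4)$. Each vertex points to a region of level 1 that contains it, and each region points to its parent. Following $j$ pointers from $x_0$ gives a region of level $j$ that contains $x_0$.

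*Neighborhoods.* Let $D_j(z)$ be the largest ball around $z$ with at most $s_j$ vertices. Enlarge each region $R$ of level $j$ to

$$W=R\cup\bigcup_{z\in\partial R}D_j(z).$$

Let $W_j(x_0)$ be the enlargement of the region reached from $x_0$. For $j>k$, use level $k$. Since $\partial W$ lies in the added balls, at level $j$ we have

$$|W|=O(s_j^5),\qquad\sum_W|W|=O(m),\qquad\sum_W|\partial W|=O(m/s_j). \qquad (5)$$

To prove (a), let $D$ be a ball around $x_0$ with $|D|\le s_j$, and let $y\in D\setminus R$. A shortest path from $x_0$ to $y$ passes through some $z\in\partial R$. The smallest ball around $z$ that contains $y$ lies in $D$. Hence $y\in D_j(z)\subseteq W$.

*Stored data.* With $C'$ a sufficiently large constant, define

$$g_j=g(C's_j^5),\qquad t_j=(j^2g_j)^2,\qquad g_j'=g(C't_j),\qquad t_j'=(j^2g_j')^2.$$

Then $g_j$ and $t_j$ are $2^{O(j^2)}$, while $g_j'$ and $t_j'$ are $2^{O(\log^2(j+1))}$. Also $g_j'=O(g_j)$.

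Split each $W$ of level $j$ with parameter $t_j$. Split each resulting part again with parameter $t_j'$, always in the graph of $U$. For every split, store the index of Lemma 10 and a compact structure for the core. Also store (T2) for $[\partial W]$ and a flag for $\partial W=\emptyset$, which gives (b). Discard the vertex lists of all regions, enlargements, and parts.

By (4) and (5), the cores of the first round at level $j$ have $O(1+m/s_j+m/\sqrt{t_j})$ vertices in total. They need $O(g_j)$ space per vertex. The cores of the second round satisfy the same bound with the additional term $O(m/\sqrt{t_j'})$. They need $O(g_j')$ space per vertex. Level $j$ therefore occupies

$$O\big(g_j+m\,g_j/s_j+m/j^2\big)$$

space. Both $\sum g_j/s_j$ and $\sum j^{-2}$ converge. Since $k=O(\log\log m)$, we also have $\sum_{j\le k}g_j=O(m)$. The total space is $O(m)$.

The same calculation bounds the expected time for building the compact structures. Each ball $D_j(z)$ is found in $O(s_j)$ time by a truncated search. Induced subgraphs and their boundaries are found in time linear in their size, after the planar graph has been oriented once with out-degree at most five. The remaining work at level $j$ is thus $O(m\log s_j)$, and these terms sum to $O(m\log m)$.

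*Queries.* Apply Lemma 10(a) to $W$, and Lemma 10(b) to each named part. This reduces $\operatorname{sol}([W],B)$ to at most seven problems. In each, the first polytope is either a stored core or a newly listed polytope with $O(t_j')$ vertices. For a newly listed polytope, build a compact structure during the query. The deterministic construction takes

$$(t_j')^{O(1)}=2^{O(\log^2(j+1))}=O(2^j)$$

time. Reduce the other side in the same way. We are left with at most 49 problems on compact structures, for polytopes with $s_j^{O(1)}$ vertices. Each takes $O(2^j)$ time by Theorem 2. This proves (c). ■

Now let $\phi$ be any convex quadratic. Two minimizers on $U\times V$ differ by a vector in the kernel of the Hessian. All minimizers therefore have the same gradient $(\gamma_U^*,\gamma_V^*)$. Let $U^*$ be the face of $U$ that minimizes $\langle\gamma_U^*,\cdot\rangle$, and define $V^*$ likewise. Every minimizer lies in $U^*\times V^*$. For NPP these are the closest faces of Section I, which also appear in [16, Theorem 4]. Define $\kappa_U$ and $\kappa_V$ from them as before.

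**The Warm-Started Algorithm for Solving NPP**

0) Take vertices $x_0$ of $U$ and $y_0$ of $V$, and set $j=1$.
1) Using Lemmas 11 and 4, find a minimizer $(u,v)$ of $\phi$ on $[W_j(x_0)]\times[W_j(y_0)]$.
2) Put $W=W_j(x_0)$ and $\gamma=\nabla_u\phi(u,v)$. Accept $u$ if $\partial W=\emptyset$, or if
$$\min\{\langle\gamma,x\rangle:x\in[\partial W]\}>\langle\gamma,u\rangle. \qquad (6)$$
Test $v$ in the same way.
3) If both points are accepted, output $(u,v)$ and stop. Otherwise increase $j$ by one and return to Step 1).

We can now state the main result.

**Theorem 3:** The convex hull of $m$ points in $\Re^3$ can be preprocessed in $O(m\log m)$ expected time into a structure of size $O(m)$. Given two such structures, any convex quadratic can be minimized exactly over $U\times V$ in $O(\log m+\log n)$ deterministic worst-case time. This includes NPP under arbitrary rigid motions. If both hulls have interior points, then for any starting vertices $x_0$ and $y_0$ the time is $O(\log\kappa_U+\log\kappa_V)$.

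*Proof:* By the reduction at the start of Section III, it suffices to treat solid hulls. Since $\kappa_U\le m$ and $\kappa_V\le n$, it suffices to prove the last bound.

We first show that an accepted $u$ minimizes $\langle\gamma,\cdot\rangle$ on $U$. It does so on $[W]$. If $\partial W=\emptyset$, then $[W]=U$, because the graph is connected. If (6) holds, the minimum over $[W]$ is attained at a vertex of $W\setminus\partial W$. All neighbors of this vertex lie in $W$, so it is a local, and hence global, minimizer on $U$. When both points are accepted, both first-order conditions hold, and $(u,v)$ is optimal.

Now suppose that $s_j\ge\max\{\kappa_U,\kappa_V\}$. By Lemma 11(a), all vertices of $U^*$ lie in $W\setminus\partial W$. The same holds for $V^*$. Step 1) therefore finds a global minimizer, and $\gamma=\gamma_U^*$. If $\gamma=0$, then $U^*=U$ and $\partial W=\emptyset$. If $\gamma\ne0$, then $U^*$ contains no point of $\partial W$ and no point of the base, which lies in the interior of $U$. So (6) holds. Thus $u$ is accepted, and so is $v$.

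The first such $j$ satisfies $2^j=O(\log\kappa_U+\log\kappa_V)$. By Lemma 11, all stages up to this one together cost $O(2^j)$. ■

For example, suppose that the degrees are bounded and that the vertices of the closest faces lie within a bounded number of edges of $x_0$ and $y_0$. Then a query takes constant time. On meshes whose balls of radius $h\ge2$ have $h^{O(1)}$ vertices, a jump of $h$ edges costs $O(\log h)$.

The last theorem shows that these bounds cannot be improved, even if the hulls are preprocessed together.

**Theorem 4:** Let $U,V\subset\Re^3$ be solid hulls, and let $X_0$ and $Y_0$ be nonempty sets of their vertices. Consider a deterministic algorithm that computes the squared distance and uses the query only through $+,-,\times,\div$ and sign tests. It makes at least $\log_3(|X_0||Y_0|)$ tests on some query for which $U^*$ is a vertex in $X_0$ and $V^*$ is a vertex in $Y_0$.

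*Proof:* Keep $U$ fixed and move $V$ by a rigid motion $f'$. Take $x\in X_0$ and $y\in Y_0$, and choose $e$ in the interior of the outer normal cone at $x$. Rotate $V$ so that $-e$ is in the interior of its outer normal cone at $y$, and place $y$ at $x+e$. On an open set of motions near this one, $U^*=\{x\}$, $V^*=\{y\}$, and the squared distance is $\|x-f'(y)\|^2$. Different pairs $(x,y)$ give different analytic functions on the connected group of rigid motions.

Suppose that at most $L$ tests are made on all these queries. There are then at most $3^L$ computation paths, and each outputs a rational function. For each $(x,y)$, some path outputs $\|x-f'(y)\|^2$ on a set of positive measure, and hence identically. So $3^L\ge|X_0||Y_0|$. ■

Taking all vertices gives the bound $\Omega(\log|U|+\log|V|)$. Now take $X_0$ and $Y_0$ to be balls around $x_0$ and $y_0$, and suppose that the degrees are at most $d$. The queries in Theorem 4 then have $\kappa_U\le(d+1)|X_0|$ and $\kappa_V\le(d+1)|Y_0|$. For bounded $d$, the warm-start bound is therefore optimal for every choice of starting vertices and radii.

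## VI. CONCLUSIONS

For two separately preprocessed convex hulls in three dimensions, the exact distance can be found in logarithmic time with linear storage. For solid hulls, the same structure adapts to the quality of a warm start. The method keeps the principle behind ALT-MDM, that progress is made on one hull at a time, and adds a comparison that tells which hull can make permanent progress.

The bounds are for exact real arithmetic in fixed dimension. The constants are large, and the structure has not been implemented. The results do not address the high-dimensional classification problems tested in [16]. Two natural next steps are a simpler structure with the same guarantees, and preprocessing in linear time when the hull is already given.
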